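# Streaming Maximin Winners in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to approximate the maximin rule when rankings of $k$ alternatives arrive as a stream. For an error of $\varepsilon$ times the number of voters, Bhattacharyya, Dey and Woodruff (2016) placed the answer between $\Omega(k(\varepsilon^{-2}+\log k))$ and $O(k\varepsilon^{-2}\log^2k)$ bits, apart from a term for the length of the stream. We improve both bounds. The answer is $\Theta(k\varepsilon^{-2}\log k)$ for every $\varepsilon$ between $k^{-0.49}$ and a small constant.

Our algorithm estimates the whole preference matrix. It stores $O(k)$ bits for a typical sampled ballot, deduces most comparisons by transitivity, and favours the pairs whose intervals are widest. An extension of the method shows that $\Theta(k^2)$ bits describe a random utility model to any fixed small accuracy. This closes a logarithmic gap left by Chierichetti, Kumar and Tomkins (2021).

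## 1 Introduction

Recommender systems and online polls collect rankings from many users and turn them into a common decision. Social Choice offers many rules for this task. Several of the best known, among them the maximin rule and Kemeny's rule, depend only on how many voters prefer each alternative to each other one. However, a table of these numbers grows quadratically with the number of alternatives, and a list of all ballots grows with the electorate. If a small error is acceptable, one can keep a random sample of ballots instead. We show that this is not the most economical summary, and we find one that is. Our results, the related work and the plan of the paper follow.

### 1.1 Contributions and Related Work

Winner determination in vote streams was studied by Bhattacharyya and Dey [4] and by Bhattacharyya, Dey and Woodruff [5]. The latter give tight space bounds for plurality and Borda scores. For maximin scores, on streams of at most $N$ ballots, they obtain
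$$\Omega\big(k(\varepsilon^{-2}+\log k)+\log\log N\big)\quad\text{and}\quad O\big(k\varepsilon^{-2}\log^2k+\log\log N\big).$$
The upper bound stores $O(\varepsilon^{-2}\log k)$ ballots in full. To our knowledge, neither bound has been improved since.

**Contribution 1:** In Sections 2 and 3, we raise the lower bound to $\Omega(k\varepsilon^{-2}\log(2+\varepsilon^2k))$ for $\varepsilon\ge k^{-1/2}$. It holds even for algorithms that only name an approximate winner.

Our upper bound builds on an idea of George and Dimitrakakis [10]. To elicit a Kemeny ranking with few queries, they keep an interval around each entry of the preference matrix. They prune these intervals using the transitivity of the voters' rankings, and they direct further queries to the intervals that remain wide. We apply this scheme with memory in place of queries.

This requires a short description of a ranking that settles most pairs under an arbitrary weighting and also shows which pairs it leaves open. Haussler's packing bound [14] gives $O(k)$ bits that are correct on most pairs, but it does not locate the errors. Containers for halfspaces [6] do locate them, but cost $O(k\log k)$ bits here, as much as the ranking itself.

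**Contribution 2:** In Section 4, we show that $O(k)$ bits determine, without error, the comparisons on half of any weighted set of pairs. Combined with multiplicative reweighting, as in [19], this gives narrow intervals for all entries at once.

Optimal summaries are known for Euclidean distances and inner products [3, 15]. For preference matrices, the general covering bounds of Rudelson and Vershynin [18] imply that descriptions of $O(k\varepsilon^{-2}\log k\,(\log\log k)^2)$ bits exist. Covering bounds assume that the whole profile is available at once, and rounding repeatedly during a stream accumulates error.

**Contribution 3:** In Section 5, we estimate all entries in one pass with $O(k\varepsilon^{-2}\log k+\log\log N)$ bits. This determines the space complexity of the maximin rule, except in the narrow range $\varepsilon=k^{-1/2\pm o(1)}$.

Chierichetti, Kumar and Tomkins [7] ask how many bits are needed to approximate the distribution of a voter's favourite in every subset of the alternatives. For constant accuracy, their bounds are $\Omega(k^2)$ and $O(k^2\log k)$.

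**Contribution 4:** In Section 6, we extend our method from pairs to subsets and show that the answer is $\Theta(k^2)$.

## 2 Voting and Streams

Let $C=[k]$ be a set of $k\ge2$ alternatives. A *ballot* or *ranking* is a linear order $\succ$ on $C$. The *preference matrix* $Q$ of $n$ ballots has as its entry $q_{ab}$ the fraction of ballots with $a\succ b$. Logarithms are to base 2, and we write $L=\log k$.

A *streaming algorithm* reads the ballots once, in an arbitrary fixed order, and may toss coins. It knows a bound $N$ on the number of ballots, but not $n$ itself. Its *space* is the number of bits it uses, including counters and scratch memory.

Preference matrices satisfy the triangle inequality $q_{ac}\le q_{ab}+q_{bc}$, which is the basis of pruning in [10]. For a single ballot, this inequality is just transitivity. Close to the all-ties matrix, on the other hand, there is much freedom. The next lemma is a variant of Alon's construction of majorities with prescribed directions [2]. A star (★) means that the proof is in the supplementary material.

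**Lemma 1 (★).** Let $C=A\cup B$ be a partition, and let every row of $Z\in\mathbb R^{A\times B}$ have Euclidean norm at most $1/4$. There is a distribution over rankings such that
$$\Pr[a\succ b]=\tfrac12-\tfrac14Z_{ab}\qquad\text{for all }a\in A,\ b\in B,$$
and each pair within $A$ or within $B$ is ordered either way with probability $1/2$.

## 3 The Maximin Rule

The *maximin score* of $a$ is $\min_{b\ne a}nq_{ab}$. The maximin rule selects an alternative of highest score. We consider four tasks, each to be solved with probability at least $2/3$.

- **Matrix:** estimate all counts $nq_{ab}$ within $\varepsilon n$.
- **All Scores:** estimate all maximin scores within $\varepsilon n$.
- **Top Score:** estimate the highest score within $\varepsilon n$. This is the $\varepsilon$-Maximin problem of [5].
- **Winner:** name an alternative whose score is within $\varepsilon n$ of the highest.

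Solving Matrix with accuracy $\varepsilon/2$ solves the other tasks, and solving All Scores solves Top Score. We therefore prove lower bounds for the last two.

**Proposition 1 (★).** Let $k\ge8$, $\varepsilon\le1/640$ and $N\ge12\varepsilon^{-2}L$. Every streaming algorithm for Top Score or Winner uses

1. $\Omega(k\varepsilon^{-2}\log(2+\varepsilon^2k))$ bits if $\varepsilon\ge k^{-1/2}$;
2. $\Omega\big(k^2\log\frac1{\varepsilon\sqrt k}\big)$ bits if $\varepsilon\le k^{-1/2}/1280$;
3. $\Omega(\log\log N)$ bits.

Part 3 is due to [5]. For part 1, Lemma 1 lets us place about $\varepsilon^{-2}$ defeats of margin about $\varepsilon$ anywhere in each row. The position of each defeat carries about $\log(\varepsilon^2k)$ bits, and later voters can make the winner depend on any one of these bits.

## 4 Pruning of Ballots

### 4.1 Certificates for One Ballot

Suppose that an encoder and a decoder both know nonnegative weights $w$ on the unordered pairs of alternatives. The encoder also knows a ballot $\succ$ and writes a string. From $w$ and this string, the decoder outputs an order for some of the pairs. The string is a *certificate* for $\succ$ if all these comparisons agree with $\succ$. The remaining pairs are *open*.

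We build certificates by enclosing alternatives between *anchors*.

**Example 1.** Consider the ballot $1\succ2\succ\dots\succ7$. Record only $2\succ4\succ5$, and remove alternative 4. Once the other alternatives have been compared with the anchors 2 and 5, transitivity decides every pair containing 4 except $\{3,4\}$. The decoder can see that this pair is open.

Algorithm 1 repeats this step, passing the weight of each removed pair on to pairs that involve the anchors. The choices in lines 4 and 5 are specified in the proof of Lemma 2.

**Algorithm 1: Prune($w,\succ$)**

1. $V\gets C$
2. **while** $j:=|V|>k/L$ **do**
3. &emsp; $\eta\gets(j/k)^5/48$
4. &emsp; record a set $I\subset V$ of $\lceil\eta j\rceil$ alternatives of low weight
5. &emsp; for each $a\in I$, record nearby anchors $a^+\succ a\succ a^-$ in $V\setminus I$ (either may be absent)
6. &emsp; for each $a\in I$, $c\in V\setminus I$ and anchor $b\ne c$ of $a$, add $w(a,c)$ to $w(b,c)$
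7. &emsp; $V\gets V\setminus I$
8. record the order of $V$

When $j$ alternatives remain, the total weight has grown by a factor of at most $(k/j)^4$. The anchors must be correspondingly more precise, but naming one costs only $O(1+\log(k/j))$ bits on average. These costs add up to $O(k)$.

**Lemma 2 (★).** For all weights $w$ and every integer $s\ge1$, every ballot has a certificate of $O(ks)$ bits whose open pairs carry at most a $2^{-s}$ fraction of the total weight.

### 4.2 An Adaptive Storage Strategy

Suppose that $m$ ballots have been replaced by certificates. Let $d_{ab}$ of these show $a\succ b$, and let $u_{ab}$ leave the pair open. Then, with certainty,
$$mq_{ab}\in[\,d_{ab},\ d_{ab}+u_{ab}\,].$$
Algorithm 2 gives the most weight to the widest intervals. It does not store the widths or the weights, because both can be reconstructed from the earlier certificates.

**Algorithm 2: Store($s$)**

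1. **for** each arriving ballot **do**
2. &emsp; $w(a,b)\gets2^{s\,u_{ab}}$ for all pairs
3. &emsp; append a certificate that leaves at most a $2^{-2s}$ fraction of the weight open

**Proposition 2 (★).** After $m$ ballots, Algorithm 2 has stored $O(mks)$ bits, and every pair satisfies
$$u_{ab}\le\frac2s\big(L+m2^{-s}\big).$$

## 5 Streaming Algorithms for Preference Matrices

Applying Algorithm 2 with $s\approx\log(1/\varepsilon)$ to a sample of $\Theta(\varepsilon^{-2}L)$ ballots takes $O(k\varepsilon^{-2}L\log(1/\varepsilon))$ bits. This is already optimal for constant $\varepsilon$. We first remove the factor $\log(1/\varepsilon)$, and then handle streams of unknown length.

### 5.1 Batches of Bounded Length

We halve the batch repeatedly at random, as in quantile summaries [1], and give finer certificates to the ballots that survive longer. As in multilevel Monte Carlo estimation [11], each smaller sample only has to estimate what the larger samples left open.

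**Proposition 3 (★).** Let $T$ be a power of two and $0<\alpha\le1$. A sequence of at most $T$ ballots can be summarised in one pass with $O(k\alpha^{-2}L+\log T)$ stored bits. For each $(a,b)$, with probability at least $1-k^{-7}$, the summary gives the number of ballots with $a\succ b$ within $8\alpha T$.

### 5.2 Streams of Unknown Length

A certificate cannot be deleted on its own, since later certificates depend on it. This rules out ordinary reservoir sampling. Instead, we divide the stream into epochs with decreasing sampling rates, as in [16]. Each epoch is summarised at several accuracies, and its finer summaries are deleted as it ages.

**Proposition 4 (★).** For $0<\varepsilon\le1$, Matrix can be solved with probability at least $1-k^{-2}$ in space
$$O\Big(\min\big\{k\varepsilon^{-2}L,\ k^2\log(2L/\varepsilon)\big\}+\log\log N\Big).$$

The first term in the minimum is new. The second comes from the usual table of sampled counts [4].

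The bound includes scratch memory, which we save by recomputation at a large cost in time. If $k^{O(1)}$ bits of temporary memory are allowed, each ballot is processed in polynomial time, and the bound still holds for the memory kept between ballots.

### 5.3 Comparison

Propositions 1 and 4 together give our main result.

**Corollary 1.** For every fixed $\xi>0$ there is an $\varepsilon_0>0$ such that the following holds for $k\ge8$, $\varepsilon\le\varepsilon_0$ and $N\ge12\varepsilon^{-2}\log k$. Each of Matrix, All Scores, Top Score and Winner has space complexity
$$\Theta\big(k\varepsilon^{-2}\log k+\log\log N\big)\qquad\text{if }\varepsilon\ge k^{-1/2+\xi},$$
$$\Theta\big(k^2\log(1/\varepsilon)+\log\log N\big)\qquad\text{if }\varepsilon\le k^{-1/2-\xi}.$$

In the first range, the main term of the upper bound in [5] improves by a factor of order $\log k$, and that of the lower bound by a factor of order $\min\{\log k,\varepsilon^{-2}\}$. For constant $\varepsilon$, all pairwise margins of an election fit into a constant multiple of the space taken by one ballot.

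## 6 From Pairs to Slates

A *slate* is a nonempty subset of $C$. A *random utility model* is a distribution over rankings. On each slate it induces a distribution of the highest-ranked member, which we call the *favourite*. As with pairs, a certificate either gives the correct favourite of a slate or leaves the slate open.

Applying Lemma 2 to all pairs within large slates would cost $O(k\log k)$ bits. We therefore first reduce each slate to a short list. This step uses sampling in the manner of randomised set-maxima algorithms [12], and a counting argument of Fredman reported in [13].

**Lemma 3 (★).** For every known probability distribution over slates and every $0<\delta\le1/2$, every ranking has a certificate of $O(k\log(1/\delta))$ bits whose open slates have probability at most $\delta$.

**Corollary 2 (★).** For $0<\varepsilon\le1$, every random utility model has a description of $O(k^2\varepsilon^{-2}\log(2/\varepsilon))$ bits that gives the distribution of the favourite of every slate within total variation distance $\varepsilon$. For each fixed $\varepsilon\le1/10$, the optimal worst-case length is $\Theta(k^2)$.

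## 7 Conclusion

We treated the storage of ballots as a problem of narrowing intervals around the entries of a preference matrix. By transitivity, $O(k)$ bits decide half of any weighted set of pairs, and reweighting spreads the remaining uncertainty evenly. This gives the optimal space for approximating the maximin rule in a stream, and the optimal description length of random utility models at fixed accuracy.

Three questions remain open. For $\varepsilon=k^{-1/2\pm o(1)}$, our streaming bounds still differ by a factor of up to $\log k$. We do not know whether polynomial time and optimal scratch memory can be achieved together. Finally, the dependence on $\varepsilon$ in Corollary 2 may not be tight.

## References

[1] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. PODS 2012.

[2] N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 2002.

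[3] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.

[4] A. Bhattacharyya, P. Dey. Fishing out winners from vote streams. Preprint, 2015.

[5] A. Bhattacharyya, P. Dey, D. Woodruff. An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems. PODS 2016. arXiv:1603.00213.

[6] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces for two parties. COLT 2021.

[7] F. Chierichetti, R. Kumar, A. Tomkins. Light RUMs. ICML 2021.

[8] B. Chor, O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.

[9] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[10] A.-M. George, C. Dimitrakakis. Eliciting Kemeny rankings. AAAI 2024. arXiv:2312.11663.

[11] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

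[12] W. Goddard, C. Kenyon, V. King, L. Schulman. Optimal randomized algorithms for local sorting and set-maxima. *SIAM Journal on Computing*, 1993.

[13] R. Graham, A. Yao, F. Yao. Information bounds are weak in the shortest distance problem. *Journal of the ACM*, 1980.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[15] P. Indyk, T. Wagner. Near-optimal (Euclidean) metric compression. SODA 2017.

[16] G. Manku, S. Rajagopalan, B. Lindsay. Random sampling techniques for space efficient online computation of order statistics of large datasets. SIGMOD 1999.

[17] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.

[18] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.

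[19] E. Welzl. Partition trees for triangle counting and other range searching problems. SoCG 1988.

# Supplementary Material

We write a positive integer $x$ with a self-delimiting code of $O(1+\log x)$ bits.

## A Additional Material for Section 2

### A.1 Proof of Lemma 1

Let $\sigma$ be uniform on $\{\pm1\}^B$. As $f$ ranges over the functions $\{\pm1\}^B\to[-1,1]$, the vectors $\mathbb E[f(\sigma)\sigma]$ form a compact convex set. Its support function at $y$ is $\mathbb E|\langle y,\sigma\rangle|$, which is at least $\|y\|_2/\sqrt3$ by Khintchine's inequality. The set therefore contains every row of $Z$. Let $f_a$ be a function that gives row $a$.

Draw $\sigma$, and then signs $\tau_a$ with conditional means $f_a(\sigma)$. Thus $\mathbb E[\tau_a\sigma_b]=Z_{ab}$. Split $A$ and $B$ according to these signs. Rank the four blocks by a uniformly random cyclic shift of $(B^+,A^+,B^-,A^-)$, and order each block uniformly at random.

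A block is ranked above its cyclic successor with probability $3/4$, and above the opposite block with probability $1/2$. Given the signs, we thus have $\Pr[a\succ b]=\frac12-\frac14\tau_a\sigma_b$, and pairs within $A$ or $B$ are tied. Taking expectations proves the lemma. ∎

## B Additional Material for Section 3

### B.1 Proof of Proposition 1

We reduce from Augmented Indexing. Alice holds $M$ bits. Bob holds an index $i$ and the bits before position $i$, and must output bit $i$ after one message from Alice. Success with probability $2/3$ requires a message of $\Omega(M)$ bits, even with shared randomness [17]. In our reductions, Alice runs the streaming algorithm on her ballots and sends its memory to Bob, who continues with his own.

**A threshold test.** Split $C$ into sets $A,B$ of nearly equal size, and reserve $z\in A$ and $z'\in B$. At least $\kappa=\lfloor k/2\rfloor-1$ unreserved rows and columns remain. Put $\gamma=80\varepsilon$.

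Alice holds a nonnegative matrix $Z$ as in Lemma 1, with row $z$ and column $z'$ equal to zero. Bob holds $a\in A\setminus\{z\}$, a nonempty set $S\subseteq B\setminus\{z'\}$ and a threshold $\theta\in[0,1/4]$. Let $\mu=\max_{b\in S}Z_{ab}$. We show that Bob can distinguish $\mu\le\theta-\gamma$ from $\mu\ge\theta+\gamma$.

Let $X=\{a,z\}$ and $Y=S\cup\{z'\}$, and let $D\ne\emptyset$ consist of the other alternatives. Mix three distributions over rankings:

- with weight $1/4$, the distribution of Lemma 1 for $Z$;
- with weight $1/4$, the distribution of Lemma 1 for the matrix with $\theta$ at $(z,z')$ and zeros elsewhere;
- with weight $1/2$, the block orders $X\succ D\succ Y$, $\,Y\succ X\succ D$ and $D\succ Y\succ X$, with probabilities $0.4$, $0.3$ and $0.3$, and uniformly random orders within blocks.

For $Z=0$ and $\theta=0$, the mixture would have
$$\Pr[X\succ Y]=0.45,\qquad\Pr[X\succ D]=\Pr[D\succ Y]=0.6,\qquad\Pr[a\succ z]=0.5,$$
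where a block stands for any one of its members. A nonzero matrix entry lowers the probability that its row beats its column by $1/16$ of that entry, and hence by at most $1/64$. The normalised maximin scores of the mixture are therefore
$$0.45-\mu/16\ \text{ for }a,\qquad0.45-\theta/16\ \text{ for }z,\qquad\text{at most }0.4+1/64\ \text{ for all others.}$$
The first two differ by at least $5\varepsilon$. Both exceed all other scores by more than $0.018>5\varepsilon$.

Let $n_0=\lceil2\varepsilon^{-2}L\rceil$. By Hoeffding's inequality and a union bound, there are $n_0$ ballots that match the first distribution within $\varepsilon$ on every pair. Alice submits these. Likewise, Bob submits $3n_0$ ballots for the mixture of the other two distributions. Every normalised score of the resulting stream is within $\varepsilon$ of its value in the mixture.

A correct answer to Winner has a mixture score within $3\varepsilon$ of the best. It is thus $a$ in the first case and $z$ in the second. A correct answer to Top Score, divided by $4n_0$, is within $2\varepsilon$ of the best mixture score. This score is at least $0.45-\theta/16+5\varepsilon$ in the first case, and equals $0.45-\theta/16$ in the second. Either answer decides the test.

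**Part 1.** Let $d=\lfloor1/(64\gamma^2)\rfloor\ge1$ and $\ell=\lfloor\log(\kappa/d)\rfloor$. Then $d=\Theta(\varepsilon^{-2})$. Also $\kappa/d\ge10^5\varepsilon^2k$, so $\ell=\Omega(\log(2+\varepsilon^2k))$.

In each of $\kappa$ rows, Alice uses $d$ fixed disjoint blocks of $2^\ell$ columns. She places one entry $2\gamma$ in each block, at a position that encodes $\ell$ of her bits. Each of these rows has norm $2\gamma\sqrt d\le1/4$.

To read a bit, Bob takes its row $a$ and the threshold $\theta=\gamma$. He lets $S$ consist of the positions in the relevant block for which that bit is 1. Then $\mu=2\gamma$ if the bit is 1, and $\mu=0$ otherwise. The space is therefore $\Omega(\kappa d\ell)$.

**Part 2.** Let $\ell=\lfloor\log(1/(8\gamma\sqrt\kappa))\rfloor\ge1$, which is $\Omega(\log(1/(\varepsilon\sqrt k)))$. Alice fills a $\kappa\times\kappa$ submatrix with entries $2\gamma v$. Each $v$ is an integer formed from $\ell$ consecutive bits of her input, most significant first. The rows have norm at most $1/4$.

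Bob knows the more significant bits of the entry $(a,b)$ that contains his target bit. He extends them by a 1 and then zeros to an $\ell$-bit integer $v_0$. The target bit is 1 exactly when $v\ge v_0$. He tests this with $S=\{b\}$ and $\theta=2\gamma v_0-\gamma$. The space is therefore $\Omega(\kappa^2\ell)$.

**Part 3.** Alice's whole input is now one $\ell$-bit integer $v$, and Bob forms $v_0$ as above. Alice submits $4\cdot16^v$ copies of a ranking. Bob submits $16^{v_0}$ copies of its reverse.

One of the two groups contains at least $4/5$ of the voters, and it is Alice's exactly when $v\ge v_0$. The first alternative of that group is the only valid winner. The top score is the size of that group, so it is either at least $4\cdot16^{v_0}$ or equal to $16^{v_0}$. Both tasks thus reveal the bit. The stream has at most $N$ ballots for some $\ell=\log\log N-O(1)$. ∎

## C Additional Material for Section 4

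### C.1 Proof of Lemma 2

Assume $w\ne0$. Scale the weights so that the largest is $k^2$, and round them up to integers. Since there are fewer than $k^2$ pairs, rounding at most doubles the total.

We show that, for integer weights in $[0,k^2]$, Algorithm 1 writes $O(k)$ bits and leaves at most half of the weight open. The lemma follows by running it $s+1$ times, each time setting the weights of the pairs already decided to zero.

Let $W_0$ be the initial total weight. Consider a round with $j=|V|$ and $\eta=(j/k)^5/48$, and let $W$ be the total weight of the pairs in $V$.

**Choosing $I$.** Call an alternative *light* if the pairs containing it have total weight at most $4W/j$. At least $j/2$ alternatives are light. Pick $\lceil\eta j\rceil$ light alternatives one at a time, each minimising the weight to those already picked.

Before each pick, fewer than $\eta j$ alternatives have been picked. Their pairs have total weight at most $4\eta W$, and at least $j/4$ light alternatives remain. Each pick therefore adds at most $16\eta W/j$ to the weight inside $I$.

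**Choosing anchors.** For $a\in I$, let $D_a=\sum_{c\in V\setminus I}w(a,c)\le4W/j$. In this paragraph, subsets of $V\setminus I$ are weighed by $w(a,\cdot)$.

If the alternatives above $a$ weigh at most $\eta D_a$, then $a$ gets no upper anchor. Otherwise, call $b\succ a$ in $V\setminus I$ *admissible* if the alternatives strictly between $b$ and $a$ weigh at most $\eta D_a$. The admissible alternatives weigh more than $\eta D_a$ in total. Indeed, either they are all the alternatives above $a$, or they are exactly those between $a$ and the nearest inadmissible one. The upper anchor $a^+$ will be an admissible alternative. Lower anchors are treated symmetrically.

**Naming anchors.** We use two-point sampling [8]. Fix a prime $P$ with $k^8<P\le2k^8$. Inequality (1) below shows that $D_a\le P$.

For $a\in I$, list each $c\in V\setminus I$ exactly $w(a,c)$ times, in order of labels. Let $x\in\{0,\dots,P-1\}$ point to entry $x\bmod D_a$ of this list. For each required anchor, the fraction of values $x$ that point to an admissible alternative is at least
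$$\lfloor P/D_a\rfloor\,\eta D_a/P\ge\eta/2.$$

Choose a *seed* $(u,v)$ uniformly from $\mathbb Z_P\times(\mathbb Z_P\setminus\{0\})$, and put $x_i=u+iv\bmod P$ for $1\le i\le P$. This sequence visits every value. Let $\tau$ be its first index that points to an admissible alternative.

Any two terms of the sequence form a uniformly random pair of distinct values, so the events of being admissible are nonpositively correlated. Chebyshev's inequality gives $\Pr[\tau>i]\le2/(\eta i)$, and hence $\mathbb E\log\tau\le\log(1/\eta)+O(1)$.

By linearity of expectation, some seed makes the sum of $\log\tau$ over all anchors of the round $O(|I|\log(1/\eta))$. The encoder finds such a seed by trying all of them. It records the seed, flags for the absent anchors, and the indices $\tau$. From these and $I$, the decoder recovers the anchors and the weights of the next round.

**Length.** The set $I$ is recorded by the gaps between its members in the list of $V$ sorted by label. By concavity of the logarithm, this takes $O(|I|\log(1/\eta))$ bits. Apart from the seed, a round thus costs $O(1+\log(k/j))$ bits per removed alternative. Over all rounds, this is
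$$O\Big(\sum_{i=1}^k\big(1+\log(k/i)\big)\Big)=O(k).$$
Each round removes at least $\eta j\ge k/(48L^6)$ alternatives. There are therefore $O(L^6)$ rounds, and their seeds take $O(L^7)=O(k)$ bits. The final order of at most $k/L$ alternatives also takes $O(k)$ bits.

**Growth of the weight.** Each pair between $I$ and $V\setminus I$ is replaced by at most two pairs of the same weight. The total weight of the next round is therefore at most
$$W\Big(1+\frac{4|I|}j\Big)\le W\Big(\frac j{j-|I|}\Big)^4.$$
By induction, every round satisfies
$$W\le(k/j)^4\,W_0.\tag{1}$$

**Decoding.** The decoder starts from the final order and goes through the rounds backwards. For $a\in I$ and $c\in V\setminus I$, it declares $c\succ a$ if $c=a^+$ or if it has already declared $c\succ a^+$. It declares $a\succ c$ if $c=a^-$ or if it has already declared $a^-\succ c$. Pairs inside $I$ stay open. By transitivity, all declarations are correct.

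Suppose that a pair $\{a,c\}$ with $a\in I$ and $c\in V\setminus I$ stays open. There are two possibilities.

- The anchor on the side of $c$ is absent, or $c$ lies strictly between $a$ and that anchor. For each $a$, such pairs weigh at most $2\eta D_a\le8\eta W/j$ in total.
- The alternative $c$ lies beyond that anchor $b$, and $\{b,c\}$ is open. Line 6 has then included $w(a,c)$ in the weight of an open pair of the next round.

Adding the pairs inside $I$, the open weight of a round exceeds that of the next round by at most $24\eta W|I|/j$. By (1) and the choice of $\eta$, this is at most $|I|W_0/(2k)$. No pair of the final set is open, and at most $k$ alternatives are removed. At most $W_0/2$ of the original weight therefore stays open. ∎

### C.2 Proof of Proposition 2

By induction, the first $i-1$ certificates determine the weights needed to decode certificate $i$. Each certificate has $O(ks)$ bits by Lemma 2.

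Let $\Phi=\sum_{\{a,b\}}2^{s\,u_{ab}}$, which is initially less than $k^2$. A ballot multiplies the terms of its open pairs by $2^s$. These terms sum to at most $2^{-2s}\Phi$, so $\Phi$ grows by a factor of at most $1+2^{-s}$. After $m$ ballots,
$$s\,u_{ab}\le\log\Phi\le2L+m\log(1+2^{-s})\le2L+2m2^{-s}.\qquad∎$$

## D Additional Material for Section 5

### D.1 Proof of Proposition 3

Write $T=2^H$. Let $g\le h$ be the least integers with $2^g\ge L/\alpha$ and $2^h\ge L/\alpha^2$.

**Short batches.** If $H\le g$, run Algorithm 2 with $s=\lceil L/(\alpha T)\rceil+\lceil\log(1/\alpha)\rceil$. By Proposition 2, every interval has width at most $4\alpha T$. Since $T<2L/\alpha$, the number of stored bits is $O(kTs)=O(k\alpha^{-2}L)$.

**Long batches.** Now let $H>g$, and let $B_H$ be the input sequence. For $g<j\le H$, split $B_j$ into consecutive couples, and form $B_{j-1}$ by keeping one member of each couple according to a fair coin. The coin is tossed when the first member arrives. An incomplete last couple has an empty second member. Thus $|B_j|\le2^j$.

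For $g\le j\le\min\{h,H\}$, feed $B_j$ to its own copy of Algorithm 2, with $s_j=2(h-j+1)$. Also store the coins of these levels, so that ballots can be matched across levels. A level above $h$ stores only its current coin and parity. The total number of bits is
$$O\Big(H+k\sum_{j\le h}2^j(h-j+1)\Big)=O(\log T+k2^h).$$

**The estimate.** Fix $(a,b)$. Let $x_i\in\{0,1\}$ indicate that ballot $i$ has $a\succ b$. For $i\in B_j$, let $y_{i,j}$ indicate that some certificate of ballot $i$ at a level $\ge j$ shows $a\succ b$. Put $y_{i,H+1}=0$. The estimate is
$$E=\sum_{j=g}^H2^{H-j}\sum_{i\in B_j}\big(y_{i,j}-y_{i,j+1}\big).$$
Levels above $h$ contribute zero, so $E$ is determined by the stored data.

Put $r_{i,j}=x_i-y_{i,j}\in\{0,1\}$. The sum telescopes to
$$\sum_{i\in B_H}x_i-E=\sum_{j=g+1}^H2^{H-j}\Big(\sum_{i\in B_j}r_{i,j}-2\sum_{i\in B_{j-1}}r_{i,j}\Big)+2^{H-g}\sum_{i\in B_g}r_{i,g}.\tag{2}$$
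Whatever the coins, the number of $i\in B_j$ with $r_{i,j}=1$ is at most
$$U_j=\begin{cases}2^j&\text{if }j>h,\\ L+2^j4^{-(h-j+1)}&\text{if }j\le h,\end{cases}$$
where the second case is Proposition 2. Since $2^{h-g}\ge1/(2\alpha)$, the last term of (2) is at most $T(\alpha+\alpha^2)\le2\alpha T$.

Condition on $B_H,\dots,B_j$. This fixes all $r_{i,j}$, because no level depends on a lower one. The bracket for $j$ in (2) is then a sum of at most $U_j$ independent uniform signs, one for each couple whose two values differ. Conditioning level by level, the sum over $j$ in (2) has moment generating function at most $\exp(\lambda^2v/2)$, where
$$v=T^2\sum_{j>g}4^{-j}U_j\le T^2\big(2^{-h}+L4^{-g}+2^{-h}\big)\le3\alpha^2T^2/L.$$
Its absolute value exceeds $6\alpha T$ with probability at most $2e^{-6L}\le k^{-7}$. ∎

### D.2 Proof of Proposition 4

It suffices to achieve error $O(\varepsilon n)$ and then rescale $\varepsilon$. Let $T$ be the least power of two with $T\ge200L/\varepsilon^2$.

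**Sampling.** The stream is divided into epochs $r=0,1,\dots$. In epoch $r$, each ballot is kept with probability $p_r=\min\{1,T2^{-r}\}$ and given weight $1/p_r$. The epoch ends once $T_r=\min\{2^r,T\}$ ballots have been kept. A completed epoch $r$ thus has total weight $2^r$.

The algorithm aborts if $2^r>3N$. Storing $r$ and tossing a coin of bias $p_r$ then take $O(\log\log N)$ bits.

For the analysis, choose $r^*$ with $4n\le2^{r^*}<8n$. Consider the process that does not abort and in which epoch $r^*$ never ends. For any fixed set of ballots, its kept weight minus its size is a sum of $n$ martingale differences. Each difference has absolute value and conditional variance at most $8n/T$.

Freedman's inequality [9] states that a martingale with differences bounded by $b$ and total conditional variance at most $v$ deviates by $x$ or more with probability at most $2\exp(-x^2/(2v+2bx/3))$. For $x=\varepsilon n$, this gives at most $2e^{-\varepsilon^2T/22}\le2k^{-13}$.

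Apply this bound to the set of all ballots and, for every $(a,b)$, to the set of ballots with $a\succ b$. Outside an event of probability $2k^{-11}$, all weighted counts are accurate within $\varepsilon n$, and the total weight is at most $2n$. The last epoch $R$ then satisfies $2^R-1\le2n$, so $2^R\le3n$. Hence $R<r^*$, and the analysed process coincides with the algorithm.

**The second bound.** Keep each weighted count in units of $1/p_r$. Whenever $p_r$ halves, halve the counters and round down. Each counter is at most $2T$, and its total rounding error is at most $3n/T\le\varepsilon n$. This takes $O(k^2\log(2L/\varepsilon))$ bits.

For $\varepsilon<1/k$, that quantity is also $O(k\varepsilon^{-2}L)$. We assume $\varepsilon\ge1/k$ from now on, so that $\log T=O(L)$.

**The first bound.** Put $\alpha_i=\varepsilon2^{i/2}$ for $i\ge0$. In epoch $r$, summarise the kept ballots by Proposition 3 with length bound $T_r$, once for each $\alpha_i\le1$, using fresh coins. The *age* of an epoch is the number of epochs begun after it. Delete its summary $i$ when its age exceeds $i$.

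At most $i+1$ epochs hold a summary of index $i$ at any time. The number of stored bits is therefore
$$\sum_{i\ge0}(i+1)\cdot O\big(k\varepsilon^{-2}2^{-i}L\big)=O(k\varepsilon^{-2}L).$$

At the end, estimate the contribution of epoch $R-i$ from its summary $i$, scaled by $1/p_{R-i}$. If $\alpha_i>1$, estimate it by zero. All numbers are represented relative to $2^R$.

Condition on the sampled ballots. A union bound over the pairs and the at most $2L+1$ summaries used shows that, outside an event of probability $(2L+1)k^{-5}$, every count has an additional error of at most
$$\sum_{i\ge0}8\alpha_i2^{R-i}=O(\varepsilon2^R)=O(\varepsilon n).$$
The total failure probability is at most $2k^{-11}+(2L+1)k^{-5}\le k^{-2}$.

**Scratch memory.** Algorithms 1 and 2 refer to tables of open counts, rounded weights, remaining alternatives, anchors and decided pairs. Each table has $k^{O(1)}$ bits and can be computed in space $O(L)$ from the stored certificates and earlier tables. In particular, the rounded weights $\lceil k^22^{s(u_{ab}-\max u)}\rceil$ are obtained directly from the open counts.

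One copy of Algorithm 2 makes $O(\varepsilon^{-2}L)$ calls to Algorithm 1, each with $O(L^6)$ rounds. It thus involves $O(\varepsilon^{-2}L^7)$ tables. We store none of them, and recompute each bit recursively when it is needed. The recursion depth is at most the number of tables, so this uses $O(\varepsilon^{-2}L^8)=O(k\varepsilon^{-2}L)$ bits.

The encoder also holds the current ballot, the set $I$ and the seeds being compared, which take $O(kL)$ bits. Output entries are produced one at a time in the same way, so maximin scores can be computed within the same space. If the tables are held in temporary memory instead, all steps take polynomial time. ∎

## E Additional Material for Section 6

### E.1 Proof of Lemma 3

We first allow shared randomness and prove a stronger claim. Let $w$ be a known measure of total mass at most 1 on the subsets of a $k$-element set $V$, and let $r\ge1$. Then there is a certificate of expected length $O(k\log(r/\delta))$ that gives the ordered list of the best $\min\{r,|S|\}$ members of each set $S$, apart from open sets of mass at most $\delta$. Only the length guarantee is in expectation.

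For $k\le1$, nothing needs to be recorded. Otherwise, put $\theta=\delta/5$. Add auxiliary elements $\top$ above and $\bot$ below all alternatives.

**Step 1: a small reference set.** For $R\subseteq V$, let $c_S$ be the $r$-th best member of $S\cap R$, or $\bot$ if there is none. Let $h_S$ count the members of $S\setminus R$ above $c_S$.

If $R$ contains each alternative independently with probability $1/9$, then $\mathbb E|R|=k/9$ and $\mathbb Eh_S\le8r$. By Markov's inequality, some $R$ satisfies both $|R|\le k/3$ and $\sum_Sw(S)h_S\le24r$. Record this set with $k$ bits.

Recurse on the sets $S\cap R$ with parameters $r$ and $\theta$. Call $S$ *live* if this call decides $S\cap R$. The decoder knows $c_S$ for every live set.

**Step 2: anchors.** For $a\in V\setminus R$, let $\mu_a(c)$ be the mass of the live sets $S\ni a$ with $c_S=c$. The decoder knows $\mu_a$. Call $b\in R\cup\{\top\}$ *admissible* for $a$ if $b\succ a$ and the elements strictly between them have $\mu_a$-mass at most $\theta/k$.

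Let $\beta_a$ be the $\mu_a$-mass below $a$, so that $\sum_a\beta_a\le24r$. Record the integers $\lambda_a=1+\lceil k\beta_a/\theta\rceil$. By concavity,
$$\sum_a\log\lambda_a\le k\log(2+24r/\theta).\tag{3}$$

Consider a random set that contains $\top$, and contains each $c\in R\cup\{\bot\}$ independently with probability $1-\exp(-k\mu_a(c)/(\theta\lambda_a))$. With probability at least $1/e$, it contains nothing below $a$. Either $\top$ is admissible, or the admissible elements have mass more than $\theta/k$. Independently of the first event, the set therefore contains an admissible element with probability at least $1-e^{-1/\lambda_a}\ge1/(2\lambda_a)$. When both events occur, its lowest element is admissible.

The shared randomness supplies a sequence of independent such sets for each $a$. Record the index of the first set $F_a$ whose lowest element is admissible, and call that element $a^+$. By (3), these indices take $O(k\log(r/\theta))$ bits in expectation.

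The decoder now knows the sets $F_a$, but not their lowest elements. Following Fredman, record in unary how often each element occurs as some $a^+$. This takes $O(k)$ bits and determines all anchors. To see this, suppose that two rankings give the same counts, and measure positions in the first ranking. The positions of the two lists of lowest elements have the same sum. In every set, however, the first ranking's element is at least as low as the second's. The two lists must therefore agree.

**Step 3: short lists.** For a live set $S$, let $Y_S$ consist of the best $\min\{r,|S\cap R|\}$ members of $S\cap R$, together with all $a\in S\setminus R$ with $a^+\succ c_S$. Every omitted member of $S$ lies below $c_S$. Hence $Y_S$ contains the best $\min\{r,|S|\}$ members of $S$.

If $c_S=\bot$, then $Y_S=S$ is known. For the other live sets, recurse on
$$S'=\big(\{a^+:a\in S\setminus R\}\setminus\{\top\}\big)\cup\{c_S\}\subseteq R,$$
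with parameters $r'=\lfloor24r/\theta\rfloor+1$ and $\theta$. If the returned list contains $c_S$, the decoder knows which anchors are above $c_S$, and so knows $Y_S$.

Call a live set $S$ *regular* if $h_S\le24r/\theta$ and no $a\in S\setminus R$ has $a^+\succ c_S\succ a$. The first condition fails on mass at most $\theta$, by Markov's inequality. The second fails on mass at most $k\cdot\theta/k=\theta$, by admissibility.

For regular $S$, the relation $a^+\succ c_S$ implies $a\succ c_S$. Thus $c_S$ is among the best $r'$ members of $S'$ whenever $c_S\ne\bot$, and in all cases $|Y_S|\le r+r'$.

**Step 4: ordering the short lists.** Consider the sets $S$ whose list $Y_S$ is known and has at most $r+r'$ members. Weigh each pair by the mass of those sets whose list contains it. The total weight is at most $(r+r')^2$. By Lemma 2, $O(k\log(r'/\theta))$ bits leave weight at most $\theta$ open. Apart from mass $\theta$, these lists are then completely ordered.

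**Accounting.** The two recursive calls, the two conditions for regularity and Step 4 each lose mass at most $\theta$. The open mass is therefore at most $\delta$.

At depth $d$ of the recursion, the ground sets have total size at most $(2/3)^dk$, and the error parameter is $\delta5^{-d}$. Since $r'\le125r/\delta$ in each call, the list lengths at depth $d$ have logarithm $O(\log r+d\log(1/\delta)+d^2)$. Summing over $d$ gives expected length $O(k\log(r/\delta))$, which proves the claim.

**Removing the randomness.** Take $r=1$. For each ranking, a random string gives a certificate of at most twice the expected length with probability at least $1/2$. By a union bound, some fixed list of $\lceil\log k!\rceil+1$ strings contains such a string for every ranking. This list depends only on $w$ and $\delta$, and naming one of its members takes $O(L)$ bits. ∎

### E.2 Proof of Corollary 2

Let $m=\lceil8k/\varepsilon^2\rceil$. There are at most $3^k$ events of the form "the favourite of $S$ lies in $U$", with $U\subseteq S$. By Hoeffding's inequality and a union bound, some $m$ rankings reproduce the probabilities of all these events within $\varepsilon/2$.

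Encode these rankings one after another by Lemma 3, with $\delta=\varepsilon/6$. Give slate $S$ a probability proportional to $2^{u_S}$, where $u_S$ counts the earlier certificates that left it open. The sum $\sum_S2^{u_S}$ starts below $2^k$ and grows by a factor of at most $1+\delta$ per ranking. At the end, every slate satisfies
$$u_S\le k+m\log(1+\varepsilon/6)\le\varepsilon m/2.$$
Assign an arbitrary favourite whenever a slate is open. This adds at most $\varepsilon/2$ to the total variation error. The description has $O(mk\log(2/\varepsilon))$ bits.

The lower bound $\Omega(k^2)$ is due to [7]. We include a short argument for completeness. Let $\kappa=\lfloor k/2\rfloor$, and take disjoint sets $A$ and $\{b_1,\dots,b_\kappa\}$ with $|A|=\kappa$. For $X\in\{0,1\}^{A\times[\kappa]}$, choose $i$ uniformly and rank
$$\{a:X_{ai}=0\}\ \succ\ b_i\ \succ\ \{a:X_{ai}=1\}\ \succ\ \text{all others}.$$
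In the slate $\{a\}\cup\{b_i:i\in J\}$, alternative $a$ loses with probability $\frac1\kappa\sum_{i\in J}X_{ai}$.

Suppose that two matrices share a description. Taking for $J$ the positions where one row exceeds the other, and then the reverse, shows that they differ in at most $4\varepsilon\kappa$ entries per row. For $\varepsilon\le1/10$, one description thus serves only matrices in a Hamming ball of radius $0.4\kappa^2$. Such a ball has at most $2^{0.98\kappa^2}$ members, so some description has $\Omega(k^2)$ bits. ∎
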